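# Independence Suffices for Square-Root Regret in Uniform Price Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder takes part in $T$ uniform price auctions of $K$ identical items and observes only its allocation and the price. Its opponents have unit demand and bid independently. Their number is unknown, and their distributions are unknown, arbitrary and possibly all different. We prove that the minimax regret is $\tilde\Theta(K\sqrt T)$ for $K\ge2$ and $T\ge K^4$, whereas the discriminatory auction requires $\Omega(T^{2/3})$. The lower bound already holds for a known number of i.i.d. opponents. Our polynomial-time algorithm also has regret $\tilde{\mathcal O}(K^{5/2}\sqrt T)$ when the bidder's valuations change adversarially. Independence cannot be dropped: two opponents who are i.i.d. given one hidden coin can force regret $\Omega(T^{3/5})$. The upper bounds rest on a structural result. Against independent opponents, the price axis splits into $\tilde{\mathcal O}(K^2)$ intervals inside which the ordering constraint on the bids is essentially free.

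## 1 Introduction

Uniform price and discriminatory auctions allocate items in the same way but reveal different things. A discriminatory payment repeats the bidder's own bids, while a uniform price may disclose an opposing bid. Potfer and Perchet (2025) proposed to compare the formats by the regret of a bidder who learns from this feedback. The discriminatory auction has regret of order $T^{2/3}$. They gave special cases in which the uniform auction allows $\sqrt T$: two-unit demand, separated optimal or opposing bids, and i.i.d. unit-demand opponents.

Does this advantage hold in the standard model of independent private values? A unit-demand participant in a uniform auction has a dominant strategy, which is to bid its value. A large bidder who faces small rivals therefore sees independent opposing bids, but they need not be identically distributed.

The i.i.d. argument does not extend to this case. It recovers the distributions of all order statistics from any one of them, which is impossible without symmetry. We show that the advantage nevertheless holds for all independent unit-demand opponents, for a different reason: independence makes informative bids cheap.

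### 1.1 Related Work

Brânzei et al. (2023) proved a bandit regret bound of $\tilde{\mathcal O}(K^{7/4}T^{3/4})$ for the uniform auction. Potfer et al. (2024) improved it to $\tilde{\mathcal O}(K^{4/3}T^{2/3})$ and asked what happens when valuations change between rounds. To our knowledge, no exponent below $2/3$ has been published for general independent opponents. The $\Omega(K\sqrt T)$ bound of Brânzei et al. places no independence restriction on the opponents. Potfer, Wan and Gruet (2026) obtain $\sqrt T$ regret on a fixed price grid, with problem-dependent constants. For the discriminatory auction, Galgana and Golrezaei (2025) achieve $\tilde{\mathcal O}(KT^{2/3})$.

The closest result is Theorem 5 of Potfer and Perchet (2025). It states an $\tilde{\mathcal O}(\sqrt T)$ bound for a known number of i.i.d. opponents, with unspecified dependence on $K$. The concentration lemma behind it fails (Remark 1), so our proof also repairs that case.

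We borrow several ideas.

- The separability of the utility and its unit-by-unit optimality conditions are classical (Noussair, 1995; Engelbrecht-Wiggans and Kahn, 1998; McAdams, 2003).
- Baisa and Burkett (2018) compare the two formats in equilibrium, with one large bidder and many unit-demand bidders.
- Estimating marginal CDFs from the price is the approach of Potfer and Perchet.
- Estimating a CDF through its increments is the interval-splitting idea of Han, Zhou and Weissman (2020).
- Our lower bounds follow the many-alternatives scheme of Kleinberg and Leighton (2003).

### 1.2 Contribution

We determine the minimax regret against independent unit-demand opponents, in both $K$ and $T$, for $T\ge K^4$. No bound depends on the number of opponents, and we assume no density, regularity or gap condition.

| Opponents | Valuations | Regret of the uniform auction |
|---|---|---|
| Independent | Fixed | $\tilde{\mathcal O}(K\sqrt T+K^3)$ (Theorem 1) |
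| Independent | Adversarial | $\tilde{\mathcal O}(K^{5/2}\sqrt T)$ (Theorem 2) |
| I.i.d., known number | Fixed | $\Omega(K\sqrt T)$ for $T\ge K^4$ (Theorem 3) |
| I.i.d. given a hidden coin | Fixed | $\Omega(T^{3/5})$ (Theorem 4) |

Symmetry thus does not improve the minimax rate, and without independence it does not give $\sqrt T$.

### 1.3 Technical Novelty and Challenges

The price reveals an opposing bid only when that bid falls between two consecutive bids of the learner. The difficult instances are those in which good bid vectors have equal coordinates, because separating them is costly.

Independence does not prevent such pooling, and the proof of Theorem 3 uses it. What we prove is local. If two good bid vectors pass through the same cell of a suitable partition, they can be spliced into a good bid vector that observes everything between them. The algorithm exploits this without ever learning the partition.

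## 2 Models

**Repeated auction.** Let $B$ be the set of non-increasing vectors in $[0,1]^K$. In round $t$ the bidder sees its marginal values $v^t\in B$ and submits $b^t\in B$. We set $b_{K+1}=0$. The values may depend on the past, but not on the current opposing bids. They are *fixed* if $v^t=v$ for all $t$.

**Opposing bids.** There are $N$ opponents with bids $X_1,\dots,X_N\in[0,1]$, drawn afresh in each round from the same joint law. Except in Theorem 4, the $X_j$ are independent. Let $\gamma_1\le\dots\le\gamma_K$ be the $K$ highest, padded with zeros if $N<K$, and set $\gamma_0=0$.

**Allocation and pricing.** The bidder wins $x=\#\{k:b_k\ge\gamma_k\}$ items at the first rejected price $p=\max(\gamma_x,b_{x+1})$. Its utility is $\sum_{k\le x}(v_k-p)$.

**Feedback.** The bidder observes $(x,p)$.

**Regret.** For a given valuation, let $U(b)$ be the expected utility and let $\Delta(b)=\sup_BU-U(b)$. The regret is $R_T=\mathbb E\sum_t\Delta(b^t)$, where round $t$ is evaluated with $v^t$. The benchmark may therefore use a different bid for each valuation.

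**Notation.** Let $L=1+\log(KT)$. The symbols $\lesssim$, $c$ and $C$ involve absolute constants only, and $\tilde{\mathcal O}$ hides powers of $L$. Define
$$S(y)=K-\#\{j:X_j>y\},\qquad \pi_k(y)=\mathbb P(S(y)=k),$$
$$H_k(y)=\mathbb P(S(y)\ge k),\qquad V_k=H_k(1-H_k).$$
For $k\in[K]$, $H_k$ is the CDF of $\gamma_k$. We call $k$ a *level* and $W_k(b)=[b_{k+1},b_k]$ the $k$-th *window* of $b$.

**Lemma 1.** *For any law of the opposing bids,*
$$U(b)=\sum_k\Big[(v_k-b_k)H_k(b_k)+k\int_{b_{k+1}}^{b_k}H_k\Big]=\sum_kg_k(b_k),\tag{1}$$
*for functions $g_k$ that satisfy*
$$g_k(y')-g_k(y)=\int_{(y,y']}(v_k-z)\,dH_k(z)-(k-1)\int_y^{y'}\pi_{k-1}.\tag{2}$$

**Lemma 2** (cf. Potfer and Perchet, 2025, Lemma 2). *The feedback determines $\mathbf 1\{\gamma_k\le y\}$ for every $k$ and every $y\in W_k(b)$.*

For the upper bounds we may assume $T\ge K^2$, since they are trivial otherwise. We also put all bids, including the opposing ones, on the grid $G=\{0,h,\dots,1\}$ with $h=1/\lceil\sqrt T\rceil$. This costs at most $K\sqrt T$ (Appendix A.1). In Sections 3 and 4 and their proofs, intervals are grid intervals and $\Delta$ refers to the best grid bid.

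## 3 Bidding against independent adversaries

Let $\eta=e^{-4L}$. At price $y$, level $k$ is *lost* if $H_k(y)<\eta$, *safe* if $H_k(y)>1-\eta$, and *contested* otherwise. As $k$ increases, levels go from safe to contested to lost. For a contested level, let $r_k=\pi_k/\pi_{k-1}$.

Let $\mu(y)$ and $\sigma^2(y)$ be the mean and variance of $S(y)$. Set $s(y)=C\sqrt{L(\sigma^2(y)+L)}$, with $C$ large enough that Bernstein's inequality gives
$$\mathbb P\big(|S(y)-\mu(y)|>s(y)\big)\le\eta/2.\tag{3}$$

**Lemma 3 (cells).** *There is a partition of $G$ into intervals, called cells, that does not depend on $v$ and has the following properties.*

1. *Each cell has length at most $1/K$, and no level changes status on it.*
2. *If $k$ is contested on a cell $I$, then $\operatorname{logit}H_k$ varies by at most $1$ on $I$, and $\min_Ir_k\ge(1-\frac1{2K})\max_Ir_k$.*
3. *$\sum_Is_I^2=\tilde{\mathcal O}(K^2)$, where $s_I=\max_Is$ if some level is contested on $I$, and $s_I=1$ otherwise.*

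**Lemma 4 (local optima are sorted).** *Let $I$ be a subinterval of a cell. Let $z_k$ be $\max I$ if $k$ is safe, $\min I$ if $k$ is lost, and the smallest maximizer of $g_k$ on $I$ if $k$ is contested. Then $z_1\ge\dots\ge z_K$ and $g_k(z_k)\ge\max_Ig_k-K\eta$.*

*Proof idea.* Independence gives $dH_{k+1}\le r_k\,dH_k$. In (2), level $k+1$ therefore gains at most $r_k$ times as much as level $k$ from a higher bid. It pays $r_k\,k/(k-1)$ times as much. On a cell $r_k$ is nearly constant, so level $k$ wants to go up whenever level $k+1$ does.

The *regions* of level $k$ are the set of prices where it is lost, the set where it is safe, and each cell where it is contested.

**Lemma 5 (splicing).** *Let $y\le y'$ lie in one region of level $k$, with $y\in W_k(b)$ and $y'\in W_k(b')$. Then $c=(b'_1,\dots,b'_k,b_{k+1},\dots,b_K)$ is a bid, $W_k(c)\supseteq[y,y']$, and*
$$\Delta(c)\le\Delta(b)+\Delta(b')+K^2\eta.$$

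Complete proofs are in Appendix A.

## 4 Learning with bandit feedback

### 4.1 Algorithm

For each level $k$ and interval $J=[a,a']$, Lemma 2 provides two samples.

- Each past round whose $k$-th window *contains* $J$ gives $\mathbf 1\{a<\gamma_k\le a'\}$, with mean $H_k(a')-H_k(a)$.
- Each past round whose $k$-th window *meets* $J$ gives $\mathbf 1\{\gamma_k\le y\}$, where $y$ is the smallest common point. Its mean is $H_k(y)$.

For a sample of size $n\ge1$, let $\bar Y$ be its average. Let $M(H_k)$ be the average of its means, which is linear in $H_k$. The confidence set $\mathcal H_k$ consists of all $H':G\to[0,1]$ that satisfy, for every sample of level $k$,
$$|M(H')-\bar Y|\le C_1\Big(\sqrt{\bar Y(1-\bar Y)L/n}+L/n\Big).$$
Here $C_1$ is a large absolute constant. If no function qualifies, we drop the constraints.

Choose any $\hat H_k\in\mathcal H_k$, and let $\hat U$ be the first expression in (1) computed with $\hat H$. Define
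$$\omega(k,y)=\max_{H'\in\mathcal H_k}H'(y)-\min_{H'\in\mathcal H_k}H'(y),$$
$$\nu_b(k,y)=\mathbf 1\{y=b_k\}+kh\,\mathbf 1\{b_{k+1}\le y<b_k\},\qquad\rho(b)=\sum_{k,y}\nu_b(k,y)\,\omega(k,y).$$
The total mass of $\nu_b$ is at most $2K$. Whenever the confidence sets are valid, $|\hat U-U|\le\rho$.

> **Algorithm 1.** In round $t$:
>
> 1. Compute $a^t\in\arg\max_b[\hat U(b)+2\rho(b)]$ and set $\varepsilon_t=\rho(a^t)$.
> 2. Call $b$ *admissible* if $\hat U(b)-\rho(b)\ge\hat U(a^t)-46\varepsilon_t$.
> 3. With probability $1/2$, or if $\varepsilon_t=0$, play $a^t$.
> 4. Otherwise *probe*. Draw $(k,y)$ with probability $\nu_{a^t}(k,y)\omega(k,y)/\varepsilon_t$. Among admissible bids whose $k$-th window contains $y$, let $c^+$ maximize $b_k$ and let $c^-$ minimize $b_{k+1}$. Play $(c^+_1,\dots,c^+_k,c^-_{k+1},\dots,c^-_K)$.

Step 4 is well defined because $a^t$ is admissible. The algorithm needs only $K$, $T$ and the current valuation. It runs in polynomial time: $\hat H$ and $\omega$ come from linear programs, and the optimizations over bids are dynamic programs, since $\hat U$ and $\rho$ are sums of terms in $(b_k,b_{k+1})$.

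### 4.2 Fixed valuations

**Theorem 1.** *Against independent unit-demand opponents, with fixed valuations, Algorithm 1 has regret $\tilde{\mathcal O}(K\sqrt T+K^3)$.*

*Proof sketch.* Round $t$ costs $\mathcal O(\varepsilon_t)$. By Lemma 5, a probe observes all competitive prices in the region that it hits. Probes thus learn the increments of $H_k$ within regions. Plays of $a^t$ learn the remaining additive constants, for all levels at once. The weighted count in Lemma 3 bounds the number of rounds with $\varepsilon_t\approx\varepsilon$ by $\tilde{\mathcal O}(K^2/\varepsilon^2+K^3/\varepsilon)$.

### 4.3 Changing valuations

**Theorem 2.** *Against independent unit-demand opponents, with arbitrary valuations $v^1,\dots,v^T$, Algorithm 1 has regret $\tilde{\mathcal O}(K^{5/2}\sqrt T)$.*

*Proof sketch.* There is a set of $\tilde{\mathcal O}(K^3)$ anchor prices, common to all valuations, such that any point of a window can be joined to an anchor at negligible cost. It then suffices to learn $H_k$ at the anchors and its increments on dyadic intervals.

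Both theorems are proved in Appendix B.

## 5 Lower bounds and regret separation

### 5.1 I.I.D. adversaries

**Theorem 3.** *For $K\ge2$ and $T\ge K^4$, there is a fixed valuation for which every algorithm has regret at least $cK\sqrt T$ against some $N=K$ i.i.d. opponents.*

Theorems 1 and 3 give the minimax rate $\tilde\Theta(K\sqrt T)$, for independent and for i.i.d. opponents alike.

In the discriminatory format, a unit-demand bidder who faces $K-1$ bids equal to $1$ and one random bid is in a first-price auction. These opponents are independent, and the regret is $\Omega(T^{2/3})$ (Potfer and Perchet, 2025, Lemma 3). The two formats therefore have different minimax exponents in the independent model.

**Remark 1.** Lemma 5 of Potfer and Perchet claims that $t$ samples of one order statistic estimate the CDF of any other with error $\mathcal O(t^{-1/2})$. Take $N=K\ge3$ and a price at which the common CDF equals $q=(2t)^{-1/K}$. With probability at least $1/2$, all $t$ sampled maxima exceed that price. Their estimate of the CDF of the minimum is then $0$, while its true value is at least $q\gg t^{-1/2}$.

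### 5.2 Correlated adversaries

**Theorem 4.** *Let $K=3$ and $v=(1,1,1)$. For large $T$, every algorithm has regret at least $cT^{3/5}$ against some pair of opponents whose bids are i.i.d. conditionally on a hidden fair coin, tossed in each round.*

Theorems 3 and 4 are proved in Appendix C.

**Remark 2.** Theorem 3 of Potfer and Perchet states $\Omega(T^{2/3})$ for unrestricted joint laws. We do not use it. Its proof bounds by $\mathcal O(\varepsilon^2)$ the $\chi^2$ integral of a density perturbation of height $1$ and width $\varepsilon$, but that integral has order $\varepsilon$.

## 6 Conclusion

Against independent unit-demand opponents, the uniform auction can be learned at rate $\sqrt T$ from its own prices, even when valuations change. In general the discriminatory auction cannot. We have not determined the optimal rate for $T<K^4$, nor the optimal power of $K$ in Theorem 2.

# Appendix

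Appendix A proves the structural results, Appendix B the upper bounds and Appendix C the lower bounds.

## A Structural results

### A.1 General simplifications

**Proof of Lemma 1.** The realized utility is
$$\sum_{k\le x}(v_k-b_k)+\int_p^1\#\{k:b_k>y\}\,dy.$$
For $b_{k+1}\le y<b_k$ the integrand is $k$, and $y\ge p$ holds exactly when $\gamma_k\le y$. Taking expectations gives the first form in (1). The second form holds with
$$g_k(y)=(v_k-y)H_k(y)+\int_0^y\big(kH_k-(k-1)H_{k-1}\big).$$
Integration by parts gives (2). ∎

**Proof of Lemma 2.** If $x<k$, then $\gamma_k>b_k\ge y$. If $x>k$, then $\gamma_k\le b_{k+1}\le y$. If $x=k$, then $\gamma_k\le y$ is equivalent to $p\le y$. ∎

**Rounding.** Round each $X_j$ up to $G$, which preserves independence. For a grid bid this keeps the allocation and rounds the price up. The bidder can therefore simulate the rounded auction, and its true utility is at least the simulated one.

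By (2), $g_k$ is non-increasing beyond $v_k$, so the benchmark may be restricted to $b\le v$. Round such a bid up as well. The allocation does not fall, and the price rises by at most $h$. Each extra item won has $v_k\ge b_k\ge p'-h$, where $p'$ is the new price. The benchmark thus loses at most $Kh$ per round.

### A.2 Sums of independent indicators

We have $S(y)=K-N+\sum_j\mathbf 1\{X_j\le y\}$. We use two classical facts about sums of independent Bernoulli variables.

- The mass function is log-concave and its support is an interval (Newton's inequalities).
- If the mean is an integer, it is a mode (Darroch, 1964).

In particular, $\pi_{k-1}$ and $\pi_k$ are positive when $k$ is contested.

**Lemma 6.** *Suppose $k$ is contested at $y$. Then, at $y$:*

- *(a) $|k-\mu|\le s$ and $\sigma^2\lesssim K+L$. Hence $s\le\bar s:=C'\sqrt{L(K+L)}$.*
- *(b) $V_k\lesssim s\,\pi_{k-1}$.*
- *(c) $\eta/2\le r_k\le2/\eta$.*

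*Proof.* (a) The first claim follows from (3). Then $\sigma^2\le K-\mu\le K+s$, which gives the second.

(b) If $\pi_k\le\pi_{k-1}$, unimodality and (3) give $H_k\le(2s+1)\pi_{k-1}+\eta/2$. Otherwise the same bound holds for $1-H_k$. Both quantities are at least $\eta$, so $V_k\le2(2s+1)\pi_{k-1}$.

(c) The ratios $\pi_j/\pi_{j-1}$ are non-increasing in $j$. If $r_k\le1/2$, then $\eta\le H_k\le2\pi_k\le2r_k$. If $r_k\ge2$, then $\eta\le1-H_k\le2\pi_{k-1}\le2/r_k$. ∎

**Lemma 7.** *Suppose $k$ is contested at both $y$ and $y'>y$. Then:*

- *(a) $r_k(y)\le r_k(y')$.*
- *(b) $H_{k+1}(y')-H_{k+1}(y)\le r_k(y')\,[H_k(y')-H_k(y)]$.*
- *(c) If $\sigma^2(y)\ge C_0L$ for a large constant $C_0$, and $\mu(y')-\mu(y)\le1$, then*
$$\log\frac{r_k(y')}{r_k(y)}\lesssim\frac{\mu(y')-\mu(y)}{\sigma^2(y)}.$$

*Proof.* Move the parameters $q_j=\mathbb P(X_j\le\cdot)$ linearly from their values at $y$ to their values at $y'$. Level $k$ stays contested along the way. Let $S^{(j)}$ be $S$ without its $j$-th indicator, and let $\alpha_i=\mathbb P(S^{(j)}=k-i)$. Then
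$$\pi_k=(1-q_j)\alpha_0+q_j\alpha_1,\qquad\pi_{k-1}=(1-q_j)\alpha_1+q_j\alpha_2,$$
$$\partial_jH_{k+1}=\alpha_0,\qquad\partial_jH_k=\alpha_1.$$
By log-concavity,
$$\partial_j\log r_k=\frac{\alpha_1^2-\alpha_0\alpha_2}{\pi_k\pi_{k-1}}\ge0,\qquad\alpha_1\pi_k-\alpha_0\pi_{k-1}=q_j(\alpha_1^2-\alpha_0\alpha_2)\ge0.$$
The second inequality says $\partial_jH_{k+1}\le r_k\,\partial_jH_k$. Integrating gives (a) and (b).

For (c), the variance $\tau^2$ of $S^{(j)}$ stays within $2$ of $\sigma^2(y)$. Its mean stays within $s(y)+3\le\tau^2/2$ of $k-1$.

Tilt the law of $S^{(j)}$ by the weight $z^{S^{(j)}}$. The result is again a shifted Bernoulli sum. Taking $z=2$ raises each parameter $q$ by at least $q(1-q)/2$, and taking $z=1/2$ lowers it by at least $q(1-q)/2$. So some $z\in[1/2,2]$ makes the mean equal to $k-1$. The tilted variance lies in $[\tau^2/2,2\tau^2]$.

Write $\tilde\alpha_i$ for the tilted probabilities. As $k-1$ is now a mode, Chebyshev's inequality gives $\tilde\alpha_1\gtrsim1/\tau$. The characteristic function has modulus at most $e^{-c\tau^2t^2}$ on the period centred at $0$. Fourier inversion therefore gives
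$$|\tilde\alpha_0-\tilde\alpha_1|+|\tilde\alpha_2-\tilde\alpha_1|\lesssim\tau^{-2},\qquad|\tilde\alpha_0-2\tilde\alpha_1+\tilde\alpha_2|\lesssim\tau^{-3}.$$
The ratio $\alpha_0\alpha_2/\alpha_1^2$ is unchanged by tilting, so
$$1-\frac{\alpha_0\alpha_2}{\alpha_1^2}=-\frac{\tilde\alpha_0-2\tilde\alpha_1+\tilde\alpha_2}{\tilde\alpha_1}-\frac{(\tilde\alpha_0-\tilde\alpha_1)(\tilde\alpha_2-\tilde\alpha_1)}{\tilde\alpha_1^2}\lesssim\tau^{-2}.$$
For large $C_0$ we also get $\alpha_0,\alpha_2\ge\alpha_1/4$, and hence $\pi_k\pi_{k-1}\ge\alpha_1^2/16$. Thus $\partial_j\log r_k\lesssim\sigma^{-2}(y)$. Since $\sum_jdq_j=d\mu$, integrating gives (c). ∎

### A.3 Cells, sorting and splicing

**Proof of Lemma 3.** First cut $G$ between consecutive points wherever one of the following changes:

- the status of a level;
- $\lfloor Ky\rfloor$;
- $\lfloor\max(\mu,-\bar s)\rfloor$;
- $\lfloor\operatorname{logit}H_k\rfloor$, for a contested level $k$.

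All of these are monotone, so we get $\mathcal O(KL)$ intervals. Those with no contested level become cells. On each of the others, $\mu$ varies by at most $1$, and therefore so does $\sigma^2$. Let $\sigma_0^2$ be the smallest variance on such an interval.

If $\sigma_0^2\ge C_0L$, cut again wherever $\lfloor CK\mu/\sigma_0^2\rfloor$ changes. By Lemma 7(a,c), each contested $\log r_k$ then varies by at most $1/(2K)$ on a cell. This produces $\mathcal O(1+K/\sigma_0^2)$ cells with $s_I^2\lesssim L\sigma_0^2$. By Lemma 6(a), the interval contributes $\mathcal O(L(K+L))$ to $\sum s_I^2$.

If $\sigma_0^2<C_0L$, cut again wherever $\lfloor2K\log r_k\rfloor$ changes for a contested $k$. By Lemmas 6(c) and 7(a), each level causes $\mathcal O(KL)$ cuts over the whole grid. Each resulting cell has $s_I^2\lesssim L^2$.

Altogether $\sum_Is_I^2\lesssim K^2L^3$. ∎

**Proof of Lemma 4.** By (2), $g_k$ varies by at most $K\eta$ on $I$ if $k$ is safe. If $k$ is lost, $g_k$ exceeds $g_k(\min I)$ by at most $\eta$. This proves the approximation claim.

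The ordering needs proof only when $k$ and $k+1$ are both contested and $z:=z_{k+1}>\min I$. Then $g_{k+1}(z)>g_{k+1}(z-h)$, so (2) forces $z<v_{k+1}\le v_k$. Let $r^-$ and $r^+$ be the extreme values of $r_k$ on $I$. For $y\in I$ with $y<z$, apply Lemma 7(b) to each grid step:
$$0<g_{k+1}(z)-g_{k+1}(y)\le r^+\int_{(y,z]}(v_k-u)\,dH_k(u)-k\,r^-\int_y^z\pi_{k-1}.$$
Since $kr^-/r^+\ge k-\frac12$, we obtain
$$\int_{(y,z]}(v_k-u)\,dH_k(u)>\big(k-\tfrac12\big)\int_y^z\pi_{k-1}.\tag{4}$$
So $g_k(z)>g_k(y)$ for all such $y$, which gives $z_k\ge z$. ∎

**Proof of Lemma 5.** We have $b'_k\ge y'\ge y\ge b_{k+1}$, so $c$ is a bid and its window contains $[y,y']$.

In the lost region, each $g_j$ with $j>k$ varies by at most $K\eta$ on $[0,y']$. Hence $U(c)\ge U(b')-K^2\eta$. In the safe region, each $g_j$ with $j\le k$ varies by at most $K\eta$ on $[y,1]$. Hence $U(c)\ge U(b)-K^2\eta$.

Now let the region be a cell $I$. Consider the opposite splice $d=(b_1,\dots,b_k,b'_{k+1},\dots,b'_K)$, which need not be sorted. Its first $k$ entries are sorted and at least $\min I$. The others are sorted and at most $\max I$. Replacing each $d_j\in I$ by the point $z_j$ of Lemma 4 therefore gives a sorted vector. It follows that $\sum_jg_j(d_j)\le\max U+K^2\eta$. We conclude from
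$$U(c)=U(b)+U(b')-\sum_jg_j(d_j).\qquad∎$$

### A.4 Anchors

**Lemma 8.** *There are sets $A_k\subseteq G$, independent of $v$, with $\sum_k|A_k|=\tilde{\mathcal O}(K^3)$ and the following property. For all $v$, $b$, $k$ and $y\in W_k(b)$, there are $\zeta\in A_k$ and a bid $c$ with $y,\zeta\in W_k(c)$ and $\Delta(c)\le\Delta(b)+K^2\eta$.*

*Proof.* It suffices to find a subinterval $I\ni y$ of a cell and an anchor $\zeta\in[z_{k+1},z_k]$, where the $z_j$ come from Lemma 4 and $z_{K+1}=\min I$. Indeed, if $y\ge\zeta$, replace each $b_j\in I$ with $j>k$ by $z_j$. If $y<\zeta$, do so for $j\le k$. In both cases the result is sorted, its $k$-th window contains $y$ and $\zeta$, and it loses at most $K^2\eta$.

Put the endpoints of all cells in $A_k$. This settles every case except the one where $k<K$ and both $k$ and $k+1$ are contested.

On such a cell $I_0$, Lemmas 3 and 6(b) show that $H_k$ varies by $\mathcal O(s_{I_0}\min_{I_0}\pi_{k-1})$. Cut it into $\mathcal O(s_{I_0})$ pieces on which $H_k$ varies by at most $\frac14\min_{I_0}\pi_{k-1}$. For a piece $I$ with $a=\min I$, let $\zeta(w)$ be the point $z_k$ obtained when $v_k=a+w$. Add to $A_k$ the point $a$ and the points $\zeta(w)$ for all $w=h(1+\frac1{4K})^i\le1$, $i\ge0$. A cell has $\mathcal O(s_{I_0})$ contested levels, so the total number of anchors is $\mathcal O(KL\sum s_{I_0}^2)=\tilde{\mathcal O}(K^3)$.

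Fix $v$. If $z_{k+1}=a$, take $\zeta=a$. Otherwise $w':=v_k-a>h$, and we choose the largest listed $w\le w'$. Raising $v_k$ adds a non-decreasing function to $g_k$, so $\zeta(w)\le z_k$.

Inequality (4) with lower endpoint $a$ gives $z_{k+1}-a\le w'/2$. As $w'-w\le w'/(4K)$, every $u\le z_{k+1}$ satisfies
$$a+w-u\ge\big(1-\tfrac1{2K}\big)(v_k-u).$$
Also $(1-\frac1{2K})(k-\frac12)\ge k-1$. By (4), level $k$ with value $a+w$ strictly prefers $z_{k+1}$ to every smaller point of $I$. Hence $\zeta(w)\ge z_{k+1}$. ∎

## B Regret upper bounds

### B.1 Concentration and the cost of a round

For an interval $J$ at level $k$, let $m_J=H_k(\max J)-H_k(\min J)$. Let $w_J$ be one plus the number of past rounds whose $k$-th window contained $J$. Let $n_J\ge w_J$ be one plus the number whose $k$-th window met $J$. Put
$$e_J=\sqrt{m_JL/w_J}+L/w_J.$$

**Lemma 9.** *With probability at least $1-1/T$, the following holds in all rounds. We have $H_k\in\mathcal H_k$ for all $k$. Moreover, for all $H'\in\mathcal H_k$, all $J$ and all $y,y'\in J$, the error $E=H'-H_k$ satisfies*
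$$|E(y')-E(y)|\lesssim e_J,\qquad|E(y)|\lesssim\sqrt{V_k(y)L/n_J}+e_J.\tag{5}$$

*Proof.* Whether a round enters a sample is decided before its opposing bids are drawn. Write $M=M(H_k)$. By concavity, the conditional variances in the sample sum to at most $nM(1-M)$.

Freedman's inequality applies to martingales with increments bounded by $1$. It bounds by $\exp(-x^2/(2w+2x))$ the probability of ever exceeding $x$ while the predictable variation is at most $w$. A union bound over signs, dyadic $w$ and the $\mathcal O(KT)$ samples gives
$$|\bar Y-M|\lesssim\sqrt{M(1-M)L/n}+L/n.$$
Since $u(1-u)$ is $1$-Lipschitz, $\bar Y(1-\bar Y)+L/n$ and $M(1-M)+L/n$ are then within constant factors. For large $C_1$ this gives $H_k\in\mathcal H_k$ and
$$|M(E)|\lesssim\sqrt{M(1-M)L/n}+L/n.$$

The first kind of sample, taken on the interval between $y$ and $y'$, gives the first bound in (5). The second kind, taken on $J$, controls an average of $E$ over points of $J$, and it has $M(1-M)\le V_k(y)+m_J$. Combining the two gives the second bound. Empty samples are covered by $|E|\le1$. ∎

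Call a round *good* if these conclusions hold at its start. This is determined by the past. The other rounds cost $\mathcal O(K)$ in total, in expectation.

**Lemma 10.** *In a good round, $\Delta(a^t)\le3\varepsilon_t$ and $\Delta(b^t)\le100\varepsilon_t$. If the round probes $(k,y)$, then $W_k(b^t)\supseteq W_k(c)$ for every bid $c$ with $y\in W_k(c)$ and $\Delta(c)\le13\varepsilon_t$.*

*Proof.* For every $b$,
$$U(b)+\rho(b)\le\hat U(b)+2\rho(b)\le U(a^t)+3\varepsilon_t.$$
Hence $\Delta(a^t)\le3\varepsilon_t$ and $\rho(b)\le\Delta(b)+3\varepsilon_t$.

An admissible bid has utility at least $U(a^t)-47\varepsilon_t$, so its gap is at most $50\varepsilon_t$. Both splices of $c^+$ and $c^-$ are sorted, because both windows contain $y$. By (1), the gaps of the two splices sum to $\Delta(c^+)+\Delta(c^-)\le100\varepsilon_t$.

Finally, if $\Delta(c)\le13\varepsilon_t$, then
$$\hat U(c)-\rho(c)\ge U(c)-2\rho(c)\ge\max U-45\varepsilon_t\ge\hat U(a^t)-46\varepsilon_t.$$
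So $c$ is admissible, and the choice of $c^\pm$ gives the inclusion. ∎

Good rounds with $\varepsilon_t\le K/\sqrt T$ cost $\mathcal O(K\sqrt T)$ in total. For $\varepsilon=2^iK/\sqrt T\le2K$ with $i\ge0$, let $N_\varepsilon$ count the good rounds with $\varepsilon<\varepsilon_t\le2\varepsilon$. There are $\mathcal O(L)$ such scales, each has $K^2\eta\le\varepsilon$, and
$$R_T\lesssim K\sqrt T+\sum_\varepsilon\varepsilon\,\mathbb EN_\varepsilon.\tag{6}$$

### B.2 Fixed valuations

**Lemma 11.** *Every bid satisfies $\sum_{k,y}\nu_b(k,y)\pi_{k-1}(y)\le4+2\Delta(b)$.*

*Proof.* The events $\{S(b_k)=k-1\}$ are disjoint, so $\sum_k\pi_{k-1}(b_k)\le1$. The intervals $(H_k(b_{k+1}),H_k(b_k)]$ are also disjoint, since $H_k\ge H_{k+1}$. Comparing $b$ with $(b_2,\dots,b_K,0)$ through (2) therefore gives
$$-\Delta(b)\le1-\sum_k(k-1)\int_{b_{k+1}}^{b_k}\pi_{k-1}.$$
Now use $k\le2(k-1)$ for $k\ge2$, and bound the integral for $k=1$ by $1$. ∎

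**Proof of Theorem 1.** Fix a scale $\varepsilon$. Call a bid *competitive* if its gap is at most $6\varepsilon$. In the rounds counted by $N_\varepsilon$, $a^t$ is competitive.

*Blocks.* In each region of each level $k$, take the smallest interval containing all points that lie in the $k$-th window of a competitive bid. If it is nonempty, call it a *block*. By Lemma 5, a block lies in the window of a bid with gap at most $13\varepsilon$. By Lemma 10, a probe at this scale that hits a block $J$ therefore increments $w_J$.

There are at most $2K$ safe or lost blocks. On them $V_k,m_J\le\eta$, so (5) gives $\omega\lesssim L/w_J$.

For a contested block $J$ in a cell $I$, put $s_J=s_I$. Let $\theta_J\le1$ be the increase of $\operatorname{logit}H_k$ across $J$. Then $V_k$ varies by a factor of at most $e$ on $J$, and Lemma 6(b) gives
$$V_k(y)\lesssim s_J\pi_{k-1}(y),\qquad m_J\lesssim\theta_Js_J\pi_{k-1}(y)\qquad(y\in J).\tag{7}$$
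Also $\nu_b(J)\le3$ for every $b$, because $J$ has length at most $1/K$ and $Kh\le1$. A cell has $\mathcal O(s_I)$ contested levels, and each logit has a contested range of length $\mathcal O(L)$. Hence
$$\sum_Js_J=\tilde{\mathcal O}(K^2),\qquad\sum_J\theta_J\lesssim KL.\tag{8}$$

*Quotas.* Let $Q=C_2L^3(1+\varepsilon)/\varepsilon^2$. Give each contested block the quota
$$w_J^*=Q(s_J+K\theta_J)+C_2KL/\varepsilon,$$
and each other block the quota $C_2KL/\varepsilon$. By (8),
$$\sum_Jw_J^*=\tilde{\mathcal O}(K^2/\varepsilon^2+K^3/\varepsilon).$$

Let $b$ be competitive. We claim that, summing over contested blocks,
$$\sum_J\nu_b(J)\frac{\theta_Js_J}{w_J^*}\lesssim\frac{L^2}Q.\tag{9}$$

First take the blocks contained in the corresponding window of $b$. Each contributes at most $3\theta_J/Q$. Their ranges $(H_k(\min J),H_k(\max J)]$ are disjoint, even across levels, as in Lemma 11. So their $\theta_J$ sum to $\mathcal O(L)$.

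Each other block met by $b$ contributes at most $3\bar s/(KQ)$, and there are at most two per level. For each level concerned, choose a contested point $y_k\in W_k(b)$. The numbers $k-\mu(y_k)$ are at least $1$ apart and lie in $[-\bar s,\bar s]$. So there are at most $2\bar s+1$ such levels. As $\bar s^2\lesssim KL^2$, this proves (9).

Cauchy–Schwarz, (7), (9) and Lemma 11 now give
$$\sum_{J\text{ contested}}\nu_b(J)\sqrt{\frac{m_JL}{w_J^*}}+\sum_{\text{all }J}\nu_b(J)\frac L{w_J^*}\lesssim\sqrt{\frac{L^3(1+\varepsilon)}Q}+\frac\varepsilon{C_2}\lesssim\frac\varepsilon{\sqrt{C_2}}.\tag{10}$$

*Counting rounds.* Call a block *open* while $w_J<w_J^*$. We split the rounds counted by $N_\varepsilon$ into two types.

In the first type, open blocks carry at least half of $\rho(a^t)$. With probability at least $1/4$, such a round probes an open block and increments its counter. The expected number of these rounds is at most $4\sum_Jw_J^*$.

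In the second type, the blocks that have reached their quota carry more than $\varepsilon/2$. For large $C_2$, (5) and (10) imply
$$\varepsilon\lesssim\sum_{J\text{ contested}}\ \sum_{y\in J}\nu_{a^t}(k,y)\sqrt{V_k(y)L/n_J},$$
where $k$ is the level of $J$. By Cauchy–Schwarz, (7) and Lemma 11,
$$\frac{\varepsilon^2}{L(1+\varepsilon)}\lesssim\sum_{J\text{ contested, met by }a^t}\frac{s_J}{n_J}.$$
With probability $1/2$ the algorithm plays $a^t$, which increments all these $n_J$. The expected sum over time of the right side is thus at most $2(1+\log T)\sum_Js_J$. By (8), the expected number of rounds of the second type is $\tilde{\mathcal O}(K^2(1+\varepsilon)/\varepsilon^2)$.

Hence $\varepsilon\,\mathbb EN_\varepsilon=\tilde{\mathcal O}(K^2/\varepsilon+K^3)$. Since $\varepsilon\ge K/\sqrt T$, (6) proves the theorem. ∎

### B.3 Changing valuations

**Proof of Theorem 2.** Fix a scale $\varepsilon$ and let $\delta=\varepsilon/(4K)$. In a round counted by $N_\varepsilon$, the pairs with $\omega<\delta$ carry at most half of $\rho(a^t)$. So with probability at least $1/4$, the round probes a pair $(k,y)$ with $\omega(k,y)\ge\delta$. By Lemmas 8 and 10, the window played contains both $y$ and an anchor $\zeta\in A_k$.

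Split the segment between $y$ and $\zeta$ into $\mathcal O(L)$ dyadic intervals $[i2^jh,(i+1)2^jh]$. Bound the error at $y$ by the error at $\zeta$ plus its increments over these intervals. By (5), one of the following holds:

- $w_{\{\zeta\}}\lesssim L/\delta^2$;
- one of the dyadic intervals has $w_J\lesssim m_JL^3/\delta^2+L^2/\delta$.

In either case the round increments a counter that is below its threshold.

Each level has $\mathcal O(\sqrt T)$ dyadic intervals, and their masses $m_J$ sum to $\mathcal O(L)$. Summing all thresholds gives
$$\mathbb EN_\varepsilon=\tilde{\mathcal O}\big(K^3/\delta^2+K\sqrt T/\delta\big)=\tilde{\mathcal O}\big(K^5/\varepsilon^2+K^2\sqrt T/\varepsilon\big).$$
Together with $N_\varepsilon\le T$, this yields $\varepsilon\,\mathbb EN_\varepsilon=\tilde{\mathcal O}(K^{5/2}\sqrt T)$. Now apply (6). ∎

## C Regret lower bounds

### C.1 A common reduction

Both main constructions have $N\le K$ opponents, whose bids lie on atoms $0=y_0<\dots<y_{m+1}<y_{m+2}=1$. Rounding a bid down to the atoms cannot lower its utility, and the original feedback can be recovered from the new one. We therefore consider only bids on atoms.

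Write $d_i=y_{i+1}-y_i$, $f_{k,i}=\mathbb P(\gamma_k=y_{i+1})$ and $k_i=\#\{k:b_k>y_i\}$. By (2),
$$U(b)=U(0)+\sum_{i=0}^{m+1}\sum_{k\le k_i}D_{k,i},\qquad D_{k,i}=(v_k-y_{i+1})f_{k,i}-(k-1)d_i\pi_{k-1}(y_i).\tag{11}$$
Note that $D_{k,m+1}\le0$.

The feedback says which of the following disjoint and exhaustive events occurred:
$$\{S(b_{x+1})=x\}\quad(0\le x\le K),\qquad\{\gamma_{k_i}=y_{i+1}\}\quad(0\le i\le m+1).\tag{12}$$

We use a base instance $0$ and alternatives $l=1,\dots,m$. Alternative $l$ raises $H_k(y_l)$ by some $\delta_{k,l}\ge0$ and leaves $H_k$ unchanged at the other atoms. By (1),
$$\Gamma_l(b):=U_l(b)-U_0(b)=\sum_{k:\,b_k=y_l}(v_k-y_l)\delta_{k,l}+k_ld_l\delta_{k_l,l}.\tag{13}$$
Let $\mathrm{KL}_l(b)$ be the divergence $\mathrm{KL}(P_0\Vert P_l)$ between the two feedback laws of $b$.

**Lemma 12.** *Let $\varepsilon>0$ and $\kappa\in(0,1]$. Suppose that:*

- *(i) for each $l$, some bid that is optimal in instance $0$ has $\Gamma_l\ge\kappa\varepsilon$;*
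- *(ii) every $b$ has $\Gamma_l(b)\le2\varepsilon$ for all $l$, and $\frac1m\sum_l\Gamma_l(b)_+\le\kappa\varepsilon/4$;*
- *(iii) every $b$ has $\frac1m\sum_l\mathrm{KL}_l(b)\le\frac{\kappa^2}{64T}\big(1+\Delta_0(b)/\varepsilon\big)$.*

*Then every algorithm has regret at least $\kappa\varepsilon T/2$ on one of the instances.*

*Proof.* We may assume that the regret on instance $0$ is at most $\varepsilon T$. By the chain rule and (iii), the average divergence between the laws of the histories is at most $\kappa^2/32$. By Pinsker's inequality, their average total variation distance is at most $\kappa/8$.

By (i), $\Delta_l(b)\ge\kappa\varepsilon-\Gamma_l(b)_+$. By (ii), the average regret over the alternatives is at least
$$\kappa\varepsilon T-\kappa\varepsilon T/4-2\varepsilon T\cdot\kappa/8=\kappa\varepsilon T/2.\qquad∎$$

### C.2 Lower bound for i.i.d. adversaries

**Proof of Theorem 3.** First let $K$ exceed a large absolute constant $K_0$.

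*The base instance.* Set $\alpha=10^{-3}$ and $m+1=\lfloor\alpha K/10\rfloor$. Each of the $K$ opponents has CDF $q_i=\frac12+10i/K$ at $y_i$, for $i\le m+1$. Thus $S(y_i)\sim\mathrm{Bin}(K,q_i)$.

Let $k_-=\lfloor(\frac12-\alpha)K\rfloor$, $k_+=\lceil(\frac12+2\alpha)K\rceil$ and $\mathcal M=\{k_-+1,\dots,k_+\}$. Take $v_k=1$ for $k\le k_-$, $v_k=\bar v$ on $\mathcal M$, and $v_k=0$ for $k>k_+$. The small constant $\bar v$ is fixed below. By Hoeffding's inequality, every binomial variable used below falls in $[k_-,k_+-2]$ except with probability $e^{-cK}$.

Define $y_{i+1}\in(y_i,\bar v)$ recursively, for $i\le m$, by the linear equation $\sum_{k\in\mathcal M}D_{k,i}=0$. We have
$$\sum_{k\in\mathcal M}f_{k,i}=10-o(1),\qquad\sum_{k\in\mathcal M}(k-1)\pi_{k-1}(y_i)=Kq_i-o(1).$$
It follows that $d_i\le21\bar v/K$, then that $y_{m+1}\le\bar v/2$, and then that $d_i\ge9\bar v/K$.

*The cost of a window.* Fix $i\le m$, and abbreviate $q=q_i$ and $\pi_k=\pi_k(y_i)$. Differentiating the binomial tail gives
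$$\Lambda_k:=\frac{f_{k,i}}{\pi_{k-1}}=\frac{K-k+1}{1-q}\int_q^{q+10/K}\Big(\frac uq\Big)^{k-1}\Big(\frac{1-u}{1-q}\Big)^{K-k}du.\tag{14}$$
The logarithmic derivative of the integrand is $(k-1-(K-1)u)/(u(1-u))$. Its modulus is at most $5K$. Hence $\Lambda_k\lesssim1$ for all $k$, and $\Lambda_k\gtrsim1$ for $k\le k_+$.

For $k\le k_-$ we have $D_{k,i}\ge\pi_{k-1}(\Lambda_k/2-21\bar v)$. We fix $\bar v$ small enough that this is nonnegative. For $k>k_+$ we have $D_{k,i}\le0$.

For $k\in\mathcal M$, write $D_{k,i}=\lambda_k(\phi_k-1)$, where
$$\lambda_k=(k-1)d_i\pi_{k-1}\asymp\pi_{k-1},\qquad\phi_k=\frac{(\bar v-y_{i+1})\Lambda_k}{(k-1)d_i}\asymp1.$$
In this range the logarithmic derivative has modulus at most $9\alpha K$, so the integrand in (14) varies by a factor below $2$. Passing from $k$ to $k+1$ multiplies it by
$$\frac{u(1-q)}{q(1-u)}\ge1+4(u-q).$$
The integral is therefore multiplied by at least $1+10/K$. Thus $\phi_{k+1}/\phi_k\ge(1+10/K)(1-5/K)\ge1+1/K$.

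Let $\Psi_i(k)=\sum_{j\le k_-}D_{j,i}-\sum_{j\le k}D_{j,i}$. It vanishes at $k_-$ and $k_+$, and it is nonnegative outside $(k_-,k_+)$. Inside, we use $\sum_{\mathcal M}\lambda_j(\phi_j-1)=0$ to get
$$\Psi_i(k)=\frac{\sum_{k_-<j'\le k<j\le k_+}\lambda_j\lambda_{j'}(\phi_j-\phi_{j'})}{\sum_{\mathcal M}\lambda_j}\gtrsim\frac1K\sum_{k_-\le x'<k\le x<k_+}\pi_x\pi_{x'}(x-x')\ge0.$$
Without the limits $k_\pm$, the last sum equals
$$\sum_{x\ge k}\pi_x(x-Kq)=q(K-k+1)\pi_{k-1}.$$
The limits remove at most $2Ke^{-cK}$. Outside $(k_-,k_+)$, $f_{k,i}$ is itself exponentially small. So $f_{k,i}\lesssim\Psi_i(k)+e^{-cK}$ for every $k$.

Let $b^{(l)}$ equal $y_{m+1}$ up to level $k_-$, $y_l$ on $\mathcal M$, and $0$ afterwards. By (11), every $b^{(l)}$ is optimal, and $\Delta_0(b)\ge\sum_{i\le m}\Psi_i(k_i)$. Hence
$$\sum_{i\le m}f_{k_i,i}\lesssim\Delta_0(b)+1/K.\tag{15}$$

*The alternatives.* Let $\varepsilon=c_1K/\sqrt T\le c_1/K$, with $c_1$ a small constant. Alternative $l$ raises $q_l$ by $\varepsilon/K$, so
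$$\delta_{k,l}=K\int_0^{\varepsilon/K}\mathbb P\big(\mathrm{Bin}(K-1,q_l+u)=k-1\big)\,du.$$
We have $\sum_k\delta_{k,l}=\varepsilon$, and at least half of this sum comes from $\mathcal M$. By (13), condition (i) holds for $b^{(l)}$ with $\kappa=\bar v/4$.

For fixed $u$, couple the variables $Z_l\sim\mathrm{Bin}(K-1,q_l+u)$ so that they increase with $l$. The events $\{Z_l=k-1\}$, over pairs $(k,l)$ with $b_k=y_l$, are then disjoint. Hence $\sum_l\sum_{k:b_k=y_l}\delta_{k,l}\le\varepsilon$. The last term of (13) is $\mathcal O(\varepsilon/\sqrt K)$. This gives (ii) for large $K$.

For (iii), we bound the divergence by the $\chi^2$ sum over the events (12). Two kinds of events change probability.

- The probability of $\{S(y_l)=x\}$ is multiplied by $1+\mathcal O(\varepsilon(|x-Kq_l|+1)/K)$, by the binomial formula.
- The probabilities $f_{k,l-1}$ and $f_{k,l}$ are multiplied by $1+\mathcal O(\varepsilon)$, because the integrand of (14) varies by a bounded factor on $[q_{l-1},q_{l+1}]$.

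Since the events (12) are disjoint,
$$\sum_l\mathrm{KL}_l(b)\lesssim\frac{\varepsilon^2}{K^2}\,\mathbb E\Big[1+\max_l(S(y_l)-Kq_l)^2\Big]+\varepsilon^2\sum_{i\le m}f_{k_i,i}.$$
The DKW inequality (Massart, 1990) gives $\mathbb P(\max_l|S(y_l)-Kq_l|>u)\le2e^{-2u^2/K}$, so the expectation is $\mathcal O(K)$. Using (15), $m\asymp K$ and $T\ge K^4$,
$$\frac1m\sum_l\mathrm{KL}_l(b)\lesssim\frac{\varepsilon^2}{K^2}+\frac{\varepsilon^3}K\cdot\frac{\Delta_0(b)}\varepsilon\le\frac{c_1^2}T\Big(1+\frac{\Delta_0(b)}\varepsilon\Big).$$
For small $c_1$ this is (iii). Lemma 12 gives regret $\Omega(K\sqrt T)$.

*Bounded $K$.* For $2\le K\le K_0$, take $v=(1,1,0,\dots,0)$. Each opponent bids $0$ with probability $q$ and $y$ otherwise. Then
$$g_2(y)-g_2(0)=\pi_1(0)\Big[(1-y)\Big(1+\frac{1-q}{Kq}\Big)-y\Big].$$
Choose $y$ so that this vanishes at $q=1/2$. At $q=\frac12\pm c/\sqrt T$ it has opposite signs and size $\Omega(1/\sqrt T)$.

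The function $g_2$ is non-increasing on $[0,y)$ and on $[y,1]$, and $\Delta(b)\ge\max g_2-g_2(b_2)$. So the gaps of any bid in the two instances sum to $\Omega(1/\sqrt T)$. For small $c$, the laws of all $KT$ opposing bids are within total variation $1/2$. One of the two instances therefore has regret $\Omega(\sqrt T)$. ∎

### C.3 Lower bound for correlated adversaries

**Proof of Theorem 4.** Let $m=\lceil T^{1/5}\rceil$, $\xi=1/(20(m+1))$ and $\varepsilon=c_1/m^2$.

*The base instance.* Depending on the coin, both opponents have CDF $q_i=0.9+i\xi$ or both have CDF $q_i'=0.05+i\xi$ at $y_i$, for $i\le m+1$. Then
$$H_1=1,\qquad H_3=\frac{q^2+q'^2}2,\qquad H_2=q+q'-H_3.$$
Direct computation gives $\pi_1\ge0.405$ and $\pi_2\in[0.09,0.15]$. It also gives $f_{2,i},f_{3,i}\in[0.95\xi,1.05\xi]$ for $i\le m$. Therefore
$$\frac{f_{2,i}}{\pi_1(y_i)}\le2.6\,\xi,\qquad\frac{f_{3,i}}{2\pi_2(y_i)}\ge3.1\,\xi.$$
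Level $3$ now gains more per unit of cost than level $2$, which reverses the comparison behind Lemma 4.

Define $y_{i+1}$ by $D_{2,i}+D_{3,i}=0$. Then $d_i\le4\xi$, so $y_{m+1}\le0.2$. Moreover $d_i/(1-y_{i+1})$ is an average of the two ratios above, with weights bounded below. Hence $D_{3,i}=-D_{2,i}\gtrsim\xi$, while $D_{1,i}=0$. By (11), every $(y_l,y_l,y_l)$ with $l\le m$ is optimal, and
$$\Delta_0(b)\gtrsim\xi\,\#\{i\le m:k_i=2\}.\tag{16}$$

*The alternatives.* Alternative $l$ moves $(q_l,q_l')$ along the circle on which $q^2+q'^2$ is constant, until $q+q'$ has risen by $\varepsilon$. Since $q_l-q_l'=0.85$, the move has size $\mathcal O(\varepsilon)$. Both CDFs stay monotone when $c_1$ is small. Only $H_2(y_l)$ changes, and it rises by $\varepsilon$.

By (13), condition (i) holds with $\kappa=0.8$. Also $\sum_l\Gamma_l(b)_+\le2\varepsilon$, which gives (ii) for $m\ge10$.

Events of the first kind in (12) change only if $y_l\in\{b_2,b_3\}$. Their probabilities are bounded below, so they contribute $\mathcal O(\varepsilon^2)$ to $\sum_l\mathrm{KL}_l(b)$. Each $i\le m$ with $k_i=2$ contributes $\mathcal O(\varepsilon^2/\xi)$. By (16),
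$$\frac1m\sum_l\mathrm{KL}_l(b)\lesssim\frac{\varepsilon^2}m+m\varepsilon^3\cdot\frac{\Delta_0(b)}\varepsilon\le\frac{c_1^2}T\Big(1+\frac{\Delta_0(b)}\varepsilon\Big).$$
So (iii) holds for small $c_1$, and Lemma 12 gives regret $\Omega(\varepsilon T)=\Omega(T^{3/5})$. ∎
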